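# The Machiavellian frontier of top trading cycles under pair-efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

In housing markets with strict preferences, top trading cycles (TTC) is the only individually rational, pair-efficient and strategy-proof rule. Chen, Jiao, Zhang and Zhang showed that truncation-invariance can replace strategy-proofness. We ask which other sets of incentive constraints can replace it. The sets we consider do not depend on the other agents' reports, and a lie ruled out as a way to obtain one object is also ruled out as a way to obtain a better one.

First, we give a necessary and sufficient condition for neutral sets that either ignore the order of unacceptable objects or are contained in upper invariance. In every submarket, each agent must be able to move her endowment into second place through a chain of misreports, and all but two agents must be able to move any other object there. Second, without neutrality the question is coNP-hard, even when all but ten agents keep every constraint. Third, we find the corresponding frontier for deferred acceptance among stable rules, for sets that are symmetric in students and in schools, when there are at least as many students as schools.

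## 1 Introduction

In the housing market of Shapley and Scarf (1974), each of $n$ agents owns one object and ranks all objects strictly. The top trading cycles (TTC) rule selects the unique core allocation (Roth and Postlewaite, 1977) and is strategy-proof (Roth, 1982). Ma (1994) characterized it by individual rationality, Pareto efficiency and strategy-proofness. Fujinaka and Wakayama (2018) replaced Pareto efficiency with endowments-swapping-proofness. Ekici (2024) replaced it with pair-efficiency, which excludes only swaps that benefit two agents.

These theorems use only part of strategy-proofness. Altuntaş, Phan and Tamura (2023) weakened it in Ma's theorem. Coreno and Feng (2026) showed that Ma's theorem survives when agents can lie only by shortening their lists, whereas Ekici's does not. Chen, Jiao, Zhang and Zhang (2021) proved that Ekici's theorem survives under truncation-invariance. The weaker upper invariance is also enough, a result that Coreno and Feng attribute to a later version of that work.

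Chen et al. call the boundary between uniqueness and non-uniqueness the *Machiavellian frontier*, and their main question is where it lies. The results above place particular axioms on either side. We treat the axiom itself as the unknown. An *incentive axiom* is a selection of the constraints that make up strategy-proofness. The selection may vary across agents, but it does not refer to the others' reports, and it is closed under improving the object sought. We obtain three results.

**First, we locate the frontier for two classes of neutral axioms (Theorem 1).** Neutral means that the names of the other agents' objects play no role. One class consists of the axioms that ignore the order of unacceptable objects; it includes strategy-proofness and truncation-invariance. The other consists of the axioms contained in upper invariance. In both classes, TTC is characterized exactly when, in every submarket,

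- each agent can bring her endowment into second place by a chain of misreports that preserve her first choice, and
- all but at most two agents can do the same with every other object.

The two exceptions may change from one submarket to another. The condition is sufficient for every incentive axiom, neutral or not.

**Second, there is no comparable description without neutrality unless P = NP (Theorem 2).** Given an explicit table of permitted misreports, it is coNP-hard to decide whether they characterize TTC together with individual rationality and pair-efficiency. With Pareto efficiency, all our hard instances characterize TTC. Thus Ma's and Ekici's theorems depend on incentives in very different ways.

**Third, we carry the question to school choice (Theorem 3)**, an application proposed by Chen et al. Suppose the axiom is symmetric in students and in schools, and there are at least as many students as schools. Then deferred acceptance is the only stable rule satisfying it, for all priorities and capacities, exactly when the first of the two conditions above holds.

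Table 1 lists some consequences of Theorem 1.

**Table 1.** Does the requirement characterize TTC with individual rationality and pair-efficiency?

| Incentive requirement | Answer | Source |
|---|---|---|
| Strategy-proofness | Yes | Ekici |
| Truncation-invariance | Yes | Chen et al. |
| No gain from shortening one's list | No | Coreno and Feng |
| No gain from deleting the last entry and, for $e$ agents, from appending one entry | If and only if $e\ge n-2$ | Corollary 1 |
| No gain from moving the endowment up or down, all else fixed | No, for $n\ge4$ | Corollary 2 |

The closest other work is Goel and Tamura (2026). They keep full strategy-proofness and identify the preference domains on which Ekici's theorem holds. Our first counterexample rule (Lemma 5) is theirs, applied to a set of preferences in place of a domain. Shortening a trading cycle by one agent is an idea of Ekici (2024), and the report used in Lemma 7 comes from Ekici and Sethuraman (2024).

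Chains of misreports also appear in work on when local constraints imply strategy-proofness (Carroll, 2012; Sato, 2013; Kumar et al., 2021). The axioms here generally do not imply it. Ekici and Yenmez (2026) take the complementary route of keeping strategy-proofness and weakening the other requirements.

Section 2 gives the model and Section 3 defines incentive axioms. Section 4 proves the two main theorems. Section 5 treats two other characterizations, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Model

Let $N=\{1,\dots,n\}$ be the set of **agents** and $H=\{\omega_1,\dots,\omega_n\}$ the set of **objects**. Agent $i$'s **endowment** is $\omega_i$. For $S\subseteq N$, write $\omega_S=\{\omega_i:i\in S\}$. The **owners** of $M=\omega_S$ are the members of $S$.

A preference $P_i$ is any strict ranking of $H$, and $R_i$ is its weak version. Put $U(x,P_i)=\{y:y\,P_i\,x\}$. An object $x$ is **acceptable** if $x\,R_i\,\omega_i$. The **list** of $P_i$ is the sequence of objects ranked strictly above $\omega_i$. We say that an object is *best in $M$*, or *second in $M$*, according to the restriction of $P_i$ to $M$.

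An **allocation** is a bijection from $N$ to $H$. A **rule** $\varphi$ selects an allocation at each profile $P$.

### 2.2 Axioms

A rule is **individually rational** if it always assigns acceptable objects. It is **pair-efficient** if no two agents ever prefer each other's assignments to their own. It is **strategy-proof** if $\varphi_i(P)\,R_i\,\varphi_i(Q_i,P_{-i})$ for all $i$, $P$ and $Q_i$.

In the terminology of Chen et al., $P_i$ is a **truncation** of $Q_i$ at $x$ if the objects above $x$ in $P_i$ form, in the same order, an initial segment of $Q_i$. A rule is **truncation-invariant** if, in that case, $\varphi_i(Q_i,P_{-i})=x$ implies $\varphi_i(P_i,P_{-i})=x$.

### 2.3 The top trading cycles rule

Each remaining agent points to the owner of her best remaining object. A cycle is chosen and **executed**: its members receive the objects they want and leave. This is repeated until nobody remains. The outcome $\tau(P)$ does not depend on the order in which cycles are removed. The rule $\tau$ is individually rational, Pareto efficient and strategy-proof.

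We repeatedly use the following consequence of the algorithm.

**Fact 1.** Let $M=\omega_S$ and $i\in S$. Suppose the agents outside $S$ rank their endowments first, and that pointing to best objects in $M$ leads from every other member of $S$ to $i$. Then, whatever $i$ reports, TTC gives her the object she ranks best in $M$.

## 3 New axioms based on chains of misreports

A **constraint** is a tuple $(i,P_i,Q_i,x)$ with $x\,P_i\,\omega_i$. A rule satisfies it if, for every $P_{-i}$,

$$\varphi_i(Q_i,P_{-i})=x\quad\Longrightarrow\quad\varphi_i(P_i,P_{-i})\,R_i\,x .$$

An **incentive axiom** is a set $\mathcal C$ of constraints such that $(i,P_i,Q_i,x)\in\mathcal C$ and $y\,P_i\,x$ imply $(i,P_i,Q_i,y)\in\mathcal C$. TTC satisfies every incentive axiom. We call $\mathcal C$ **sufficient** if no other individually rational and pair-efficient rule satisfies it.

**Example 1 (permitted misreports).** Specify any set of misreports for each agent and each true preference, and include the corresponding constraints for all $x$. For individually rational rules, the axiom says that no permitted misreport is profitable. Permitting every misreport gives strategy-proofness.

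**Example 2 (invariance).** Let $\mathcal C^{TI}$ consist of the constraints in which $P_i$ is a truncation of $Q_i$ at $x$. Its subset $\mathcal C^{UI}$, **upper invariance**, consists of those in which $P_i$ and $Q_i$ agree down to and including $x$.

An axiom is **neutral** if, for each $i$, her constraints are preserved by every permutation of $H$ that fixes $\omega_i$. It is **list-based** if membership of $(i,P_i,Q_i,x)$ depends on $P_i$ and $Q_i$ only through their lists. Neither property requires different agents to have the same constraints. Both axioms in Example 2 are neutral and list-based.

Fix $\mathcal C$, a set $M\subseteq H$ and an owner $i$ of $M$. A **chain in $M$** is a sequence $P_i^0,\dots,P_i^t$, with $t\ge0$, whose members have the same best object $x\ne\omega_i$ in $M$ and satisfy

$$(i,P_i^{s-1},P_i^s,x)\in\mathcal C\qquad(s=1,\dots,t).$$

Consider all preferences whose best object $x$ in $M$ is not $\omega_i$. We say that agent $i$

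- **can cut in $M$** if from each of them a chain in $M$ leads to a preference with $\omega_i$ second in $M$;
- **can extend in $M$** if from each of them a chain in $M$ leads to a preference with $\omega_i$ not second in $M$;
- **is flexible in $M$** if from each of them, and for each $z\in M\setminus\{x\}$, a chain in $M$ leads to a preference with $z$ second in $M$.

**Proposition 1.**

*(i) An individually rational rule is truncation-invariant if and only if it satisfies $\mathcal C^{TI}$.*

*(ii) Under a neutral, list-based axiom, an agent who can both cut and extend in $M$ is flexible in $M$.*

*Proof.* (i) Truncation-invariance clearly implies the constraints. Conversely, suppose $Q_i$ yields $x$, and a truncation $P_i$ of $Q_i$ at $x$ yields $y$. Then $y\,R_i\,x$, by a constraint or by individual rationality. If $y\ne x$, the two preferences agree down to $y$ and both rank $y$ above $x$. The constraint $(i,Q_i,P_i,y)$ is then violated.

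(ii) Follow a chain to a preference with $\omega_i$ second in $M$. Then follow another chain to one with some $z_0\neq\omega_i$ second. Given $z\in M\setminus\{x,\omega_i\}$, exchange the names $z$ and $z_0$ throughout the latter chain. By neutrality, the result is a chain ending with $z$ second. Its starting list is unchanged, because both objects were unacceptable there. As the axiom is list-based, this chain can follow the first one. ∎

The next lemma is what cutting provides.

**Lemma 1.** *Suppose $i$ can cut in every set containing $\omega_i$, and let $x\,P_i\,\omega_i$. There is a preference $P_i^*$ that ranks $\omega_i$ immediately after $x$, has $U(x,P_i^*)\subseteq U(x,P_i)$, and satisfies*

$$\varphi_i(P_i^*,P_{-i})\,R_i^*\,x\quad\Longrightarrow\quad\varphi_i(P_i,P_{-i})\,R_i\,x$$

*for every $P_{-i}$ and every rule $\varphi$ satisfying $\mathcal C$.*

*Proof.* Call a step from $Q_i$ to $Q_i'$ *monotone* if $(i,Q_i,Q_i',x)\in\mathcal C$ and $U(x,Q_i')\subseteq U(x,Q_i)$. Suppose $Q_i'$ yields an object $y$ that it ranks weakly above $x$. Then $Q_i$ also ranks $y$ weakly above $x$, so $(i,Q_i,Q_i',y)\in\mathcal C$. The displayed implication therefore holds along any sequence of monotone steps.

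Among the preferences reachable from $P_i$ by such steps, choose one whose upper contour set $U$ at $x$ is smallest. Follow a cutting chain in $H\setminus U$ from it. Every member has its upper contour set inside $U$. By induction and minimality, every step is monotone and every such set equals $U$. The last member is the required $P_i^*$. ∎

For counterexamples we use the following notion. A nonempty set $K$ of preferences with the same best object $x\ne\omega_i$ in $M$ is **closed** for $i$ if no chain in $M$ leaves it. The preferences reachable from a given one form a closed set.

**Lemma 2.** *Let $K$ be closed and fix $P_{-i}$. Suppose $i$ receives her second object in $M$ at reports in $K$, and her best object in $M$ at all other reports. Then none of her constraints is violated at $P_{-i}$.*

*Proof.* Only a true preference in $K$ can gain, and only by obtaining $x$. The report that obtains $x$ must lie outside $K$ and rank $x$ best in $M$. A constraint linking the two would be a chain leaving $K$. ∎

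## 4 New characterizations

### 4.1 The frontier for neutral axioms

**Theorem 1.** *Let $\mathcal C$ be a neutral incentive axiom that is list-based or contained in $\mathcal C^{UI}$. Then TTC is the only individually rational and pair-efficient rule satisfying $\mathcal C$ if and only if, for every $M\subseteq H$,*

*(a) every owner of $M$ can cut in $M$, and*

*(b) at most two owners of $M$ fail to be flexible in $M$.*

*The "if" part holds for every incentive axiom.*

In the list-based case, Proposition 1 lets us read (b) as saying that at most two owners cannot extend.

The idea of the "if" part is as follows. Cutting turns any departure from TTC into a cycle whose members all keep their endowments. A flexible member then looks past her successor, which shortens the cycle. She may be unable to do this twice. We therefore let her skip an agent who is already unable to act, so that the number of such agents never exceeds two.

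#### Proof of the "if" part

Assume (a), and let $\varphi\ne\tau$ be individually rational and satisfy $\mathcal C$. The next two lemmas use nothing else.

**Lemma 3.** *There are a profile $P$, a set $M=\omega_S$, and a cycle $C\subseteq S$ with $|C|\ge2$ such that:*

1. *given $P_{-S}$, the members of $S$ receive objects in $M$ whatever they report;*
2. *each member of $C$ ranks her successor's endowment best in $M$;*
3. *$\varphi(P)$ does not execute $C$.*

*Proof.* Over all profiles and all orders of removal, choose a TTC cycle $C$ that $\varphi$ fails to execute and that is removed at the earliest possible step. Let $S$ be the set of agents present at that step. If members of $S$ change their reports, the earlier cycles can still be removed in the same order, so $\varphi$ still executes them. Individual rationality gives $|C|\ge2$. ∎

Keep $P_{-S}$ fixed from now on. Let $D\subseteq C$ have at least two members, with the cyclic order inherited from $C$. For $i\in D$, let $x_i$ be the endowment of the next member of $D$. Let $G_i$ be the set of members of $C$ skipped on the way there.

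A **frame** consists of such a set $D$ and fixed reports for the agents in $S\setminus D$, subject to one requirement: a member of $G_i$ finds no object of $M$ acceptable outside $\omega_{G_i}\cup\{x_i\}$.

A report of $i\in D$ is **admissible** if it ranks $x_i$ best in $M\setminus\omega_{G_i}$. At an admissible profile, $i$ is a **loser** if she receives an object that she ranks below $x_i$. If she is not a loser, the agents in $G_i\cup\{i\}$ all receive objects in $\omega_{G_i}\cup\{x_i\}$, and so exhaust that set. Hence:

$$\text{if another member of }D\text{ receives }x_i,\text{ then }i\text{ is a loser.}\tag{1}$$

**Lemma 4.** *If a frame has a loser at some admissible profile, it has an admissible profile at which every $i\in D$ ranks $\omega_i$ immediately after $x_i$ and receives $\omega_i$.*

*Proof.* Replace a loser's report by the one that Lemma 1 gives for $x_i$. The new report is admissible and she remains a loser. By individual rationality she keeps her endowment. By (1), her predecessor in $D$ is now a loser.

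Continue backwards until every report has been replaced. The last agent treated keeps her endowment. Applying (1) and individual rationality around $D$ shows that all the others do too. ∎

Now assume also that (b) holds and that $\varphi$ is pair-efficient. Call $i\in D$ **spent** if $G_i\neq\emptyset$ or she is not flexible in $M$. By Lemma 3, there is a frame with $D=C$ that has a loser and at most two spent members. Choose a frame with these two properties and with $|D|$ minimal. Take the profile given by Lemma 4.

If $|D|=2$, its members want to swap, a contradiction. So $|D|\ge3$. Choose an unspent member $l$ whose successor $m$ in $D$ is spent. If nobody is spent, choose any $l$ and let $m$ be her successor.

Since $l$ is unspent, $x_l=\omega_m$ is her best object in $M$. A chain in $M$ leads from her report to some $Q_l$ that ranks $x_m$ second in $M$. If a member of this chain yielded $x_l$, the preceding member would too, by its constraint and Lemma 3. So $l$ does not receive $x_l$ when she reports $Q_l$.

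Remove $m$ from $D$ and fix her current report. Agent $l$ now skips $\{m\}\cup G_m$ and aims at $x_m$. The objects of $M$ acceptable to $m$ lie in $\omega_{G_m}\cup\{x_m,\omega_m\}$, so this is a frame, and $Q_l$ is admissible in it. By the choice of $l$, it has at most two spent members. By minimality, it has no loser. Thus $l$ receives $x_m$ when she reports $Q_l$.

The same profile is admissible in the original frame. By (1), $m$ is a loser there, so she keeps $\omega_m$. But $l$ prefers $\omega_m$ to $x_m$, and $m$ prefers $x_m$ to $\omega_m$. This contradicts pair-efficiency. ∎

#### Proof of the "only if" part

Each rule below agrees with TTC except at profiles that we call *exceptional*. The first is the construction of Goel and Tamura (2026, Lemma 2).

**Lemma 5.** *An incentive axiom that violates (a) is not sufficient.*

*Proof.* Suppose $i$ cannot cut in $M=\omega_S$. She has a closed set $K$, with best object $x=\omega_j$, whose members never rank $\omega_i$ second in $M$. Put $T=S\setminus\{i,j\}$. Let each member of $T$ point to the owner of her best object in $M\setminus\{\omega_i\}$. A profile is exceptional if

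- $P_i\in K$, and $j$ ranks $\omega_i$ best in $M$;
- the agents outside $S$ rank their endowments first;
- the pointers lead from every member of $T$ to $j$.

Such profiles exist, since all of $T$ may rank $x$ first.

At an exceptional profile, let $z\in\omega_T$ be $i$'s second object in $M$. Follow the pointers from the owner of $z$ to $j$. Give each member of $T$ on this path the object she points to. Give $z$ to $i$ and $\omega_i$ to $j$. Apply TTC among the remaining agents.

The rule is individually rational and differs from TTC. Consider in turn the agents outside $S$, agent $j$, the agents on the path, and $i$. Each receives her best object among those not taken by agents considered before her. Since the remainder is allocated by TTC, the rule is pair-efficient.

Agent $j$ and the agents outside $S$ always receive their TTC assignments, so they cannot gain by lying. For $i$, fix $P_{-i}$. If no report of hers is exceptional, she faces TTC. Otherwise Fact 1 applies, because each member of $T$ ranks best in $M$ either $\omega_i$ or the object she points to. Lemma 2 then shows that her constraints hold.

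Finally, fix $k\in T$ and reports $P_{-k}$ at which some report of $k$ is exceptional. Consider the auxiliary market on $T\cup\{i\}$ in which $i$ owns $x$ and ranks $z$ first. At an exceptional report, $k$ receives her TTC assignment in this market. Any other report creates a pointer cycle through $k$ inside $T$. TTC executes that cycle in both the auxiliary and the original market. So $k$ receives her auxiliary TTC assignment at every report, and cannot gain by lying. ∎

**Lemma 6.** *Under the hypotheses of Theorem 1, an axiom that satisfies (a) and violates (b) is not sufficient.*

*Proof.* Let $1,2,3$ be owners of $M=\omega_S$ who are not flexible in $M$, with indices read modulo 3. Each has a closed set in which some object of $M$, other than the best, is never second. By (a), that object is not her endowment. By neutrality, we may thus choose closed sets $K_i$ in which $\omega_{i+1}$ is best in $M$ and $\omega_{i+2}$ is never second.

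If $\mathcal C$ is list-based, these agents cannot extend, by Proposition 1. In that case choose $K_i$ so that $\omega_i$ is always second.

Put $T=S\setminus\{1,2,3\}$. A profile is exceptional if $P_i\in K_i$ for $i=1,2,3$, all members of $T$ rank $\omega_1$ best in $M$, and the agents outside $S$ rank their endowments first. At such a profile:

- If agents $1,2,3$ all rank their endowments second in $M$, they keep them.
- Otherwise, let $l$ be the largest index among them for which this fails. Her second object is $\omega_o$ for some $o\in T$. Execute the cycle $o\to1\to\dots\to l\to o$, and let each $i$ with $l<i\le3$ keep her endowment.

In both cases apply TTC among the remaining agents. The rule is individually rational. It differs from TTC because agent 3 does not receive $\omega_1$.

We check pair-efficiency. Agents outside $S$, and agents holding their best object in $M$, belong to no improving pair. Any other $i\in\{1,2,3\}$ holds her second object in $M$ and wants only $\omega_{i+1}$ within $M$. That object is held either by $o$, who ranks it best in $M$, or by $i+1$. In the latter case its holder wants only $\omega_{i+2}$, which $i$ does not hold. The remaining agents have a TTC allocation among themselves.

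We check the constraints. At an exceptional profile, $i\in\{1,2,3\}$ receives her best object in $M$ exactly when some agent with a larger index in $\{1,2,3\}$ does not rank her own endowment second. Otherwise $i$ receives her second object. This distinction does not depend on her own report in $K_i$. Fact 1 and Lemma 2 therefore give her constraints.

Agents outside $S$ always receive their TTC assignments. In the list-based case, so do the members of $T$.

It remains to treat $k\in T$ when $\mathcal C\subseteq\mathcal C^{UI}$. Fix reports of the others at which some report of $k$ is exceptional. Suppose $Q_k$ yields $y$ and $(k,P_k,Q_k,y)\in\mathcal C$. Then $y\in M$, so $P_k$ and $Q_k$ have the same best object in $M$. Hence both reports are exceptional or neither is. If neither is, she faces TTC. If both are, she either receives $\omega_1$ at both or takes part in the same TTC submarket at both. The constraint holds in every case. ∎

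Lemmas 5 and 6 complete the proof of Theorem 1. ∎

**Corollary 1.** *Permit every agent to report any preference whose list is her true list without its last entry. Permit $e$ of the agents also to report any preference whose list is the true list with one entry appended. This axiom is sufficient if and only if $e\ge n-2$.*

*Proof.* The axiom is neutral and list-based, and everyone can cut by repeated deletion. The $e$ agents can extend whenever $|M|\ge3$. The others cannot extend in $H$. Apply Proposition 1 and Theorem 1. ∎

For individually rational rules, upper invariance implies this axiom. Corollary 1 therefore strengthens Theorem 1 of Chen et al. and its upper invariance version.

The next corollary shows that being able to lengthen one's list is not always enough.

**Corollary 2.** *Permit every agent to move her endowment to any position, keeping the order of all other objects. For $n\ge4$, this axiom is not sufficient.*

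*Proof.* Constraints whose object is unacceptable under the misreport are vacuous for individually rational rules. Deleting them leaves a neutral axiom contained in $\mathcal C^{UI}$. Along chains in $H$ from a given preference, only the endowment and one other object can be second. So nobody is flexible in $H$. ∎

### 4.2 The frontier without neutrality

Conditions (a) and (b) can be checked by graph search in time polynomial in $n!$, the number of preferences of one agent. Unless P = NP, no condition checkable in such time describes the frontier for all incentive axioms.

**Theorem 2.** *Given $n$ and an explicit table of permitted misreports, it is coNP-hard to decide whether the resulting axiom is sufficient. This holds even if the axiom is list-based, every shortening of a list is permitted, and all but ten agents are permitted every misreport.*

We reduce from Set Splitting. An instance is a finite set $V$ and a nonempty family of triples $c=(c_2,c_3,c_4)$ of its elements. A *splitting* colors $V$ red and blue so that every triple contains both colors. Deciding whether one exists is NP-complete (Garey and Johnson, 1979, problem SP4).

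The idea is to leave just one cycle, of ten agents, that a rule might fail to execute. Agent 6's reports represent elements and triples. Two reports of agent 10 represent the colors. The incentive constraints force every triple to contain each color, and pair-efficiency prevents an element from having both.

*Proof.* **Step 1: the axiom.** Let $r$ be $|V|$ plus four times the number of triples. Take the least $n\ge10$ with $(n-10)!\ge r$. Then $n=O(\log r)$ and $n!<n^{11}r$. A table with at most $n(n!)^2$ entries thus has polynomial size.

Write $k$ for the object $\omega_k$. Agents and objects $1,\dots,10$ are *inner*, and the rest are *outer*. Put $k^+=k+1$ for $k<10$, and $10^+=1$. The inner agents other than 6 and 10 are *passive*.

We use lists that begin with all outer objects in some order, the *tag*, and continue with a *body* of inner objects. Agents 6 and 10 have the following named lists. Different named lists of one agent receive different tags. The last column is explained in Step 2.

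| Agent | Name | Body | Feasible values |
|---|---|---|---|
| 6 | $A_v$, for $v\in V$ | $7,1,2,3,4$ | $1,6$ |
| 6 | $E_c$, for each triple $c$ | $7,4,3,2,5$ | $2,3,4$ |
| 6 | $L_{c,s}$, for each $c$ and $s=2,3,4$ | $7,s$ | $s,6$ |
| 10 | $X$ | $1,8,7,9$ | $7,8$ |
| 10 | $Y$ | $1,7,8$ | $7,10$ |
| 10 | $Z$ | $1,8$ | $8,10$ |

For $k\in\{6,10\}$, let $K_k$ consist of her named lists and their initial segments with nonempty body. For passive $k$, let $K_k$ consist of one list with body $(k^+)$.

Outer agents may report anything, as may an inner agent $k$ whose true list is outside $K_k$. If her true list is in $K_k$, she may report a preference with

1. any initial segment of her true list;
2. any list in $K_k$, if her true body is $(k^+)$;
3. any list whose first entry is an inner object other than $k^+$, if she is passive;
4. a list given by one of the following links, written from true list to report:
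$$A_{c_s}\to L_{c,s},\qquad L_{c,s}\to E_c,\qquad Y\to Z,\qquad Z\to X.$$

This axiom has the properties in the statement, and it satisfies condition (a). We show that it fails to be sufficient exactly when a splitting exists.

**Step 2: allocations of the inner objects.** Suppose each inner agent $k$ reports a list in $K_k$ and receives an acceptable inner object.

Agents $1,\dots,5$ leave exactly one object $\alpha\in\{1,\dots,6\}$. Those with $k<\alpha$ keep their endowments, and the others receive $k^+$. In the same way, agents $7,8,9$ leave one object $\beta\in\{7,\dots,10\}$.

If agent 6 receives $\beta$, acceptability forces $\beta=7$ and $\alpha=1$. Then every $k$ receives $k^+$, which we call *full trade*. Otherwise agent 6 receives $\alpha$ and agent 10 receives $\beta$. Denote this allocation by $[\alpha,\beta]$.

At $[\alpha,\beta]$, two passive agents never want to swap. The only possible improving pairs of inner agents are:

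- agents $\alpha-1$ and 6, if $\alpha\ge2$ and agent 6 prefers $\alpha-1$ to $\alpha$;
- agents $\beta-1$ and 10, if $\beta\ge8$ and agent 10 prefers $\beta-1$ to $\beta$;
- agents 6 and 10, if $(\alpha,\beta)=(1,7)$.

Call a value of $\alpha$ or $\beta$ *feasible* if it is acceptable and creates no pair of the first two kinds. The table gives the feasible values for named lists. For unnamed lists in $K_6$ and $K_{10}$, the endowment is feasible, because they contain neither 5 nor 9.

Thus $[\alpha,\beta]$ is individually rational and pair-efficient among the inner agents exactly when both values are feasible and $(\alpha,\beta)\ne(1,7)$.

**Step 3: a splitting gives a second rule.** Call a profile exceptional if the outer agents rank their endowments first and each inner agent $k$ has a list in $K_k$. Let $t$ and $u$ be the lists of agents 6 and 10.

The *active color* is blue if $u=Y$, and red otherwise. For each triple $c$, choose a position $s(c,u)$ holding an element of the active color. Set

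$$\alpha(t,u)=\begin{cases}1&\text{if }t=A_v\text{ and }v\text{ has the active color},\\ s(c,u)&\text{if }t=E_c\text{ or }t=L_{c,s(c,u)},\\ 6&\text{otherwise},\end{cases}$$

$$\big(\beta(t,X),\beta(t,Z),\beta(t,Y)\big)=\begin{cases}(8,8,7)&\text{if }t=A_v\text{ and }v\text{ is red},\\ (7,10,10)&\text{otherwise}.\end{cases}$$

For unnamed $u$, set $\beta(t,u)=10$.

At exceptional profiles, select $[\alpha(t,u),\beta(t,u)]$ and let the outer agents keep their endowments. Elsewhere use TTC. All values are feasible and $(1,7)$ never occurs. So the rule is individually rational and pair-efficient. It differs from TTC, which selects full trade at exceptional profiles.

Outer agents always receive their TTC assignments. For an inner agent $k$, we need only consider reports of the others at which some report of hers is exceptional. She then always receives an inner object. By Fact 1, any report with a list outside $K_k$ yields the inner object that it ranks best. So a true list outside $K_k$ cannot gain.

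For a true list in $K_k$, we check the four kinds of misreport.

1. A proper initial segment is unnamed, because the tags are distinct, and yields her endowment.
2. No list in $K_k$ yields $k^+$.
3. Such a report yields its first entry, which is not on her true list.
4. The report $L_{c,s}$ yields either 6 or $s$, and in the latter case $A_{c_s}$ yields the better object 1. The report $E_c$ yields $s$ only when $L_{c,s}$ does. The report $Z$ yields either 10 or 8, and in the latter case $Y$ yields the better object 7. The report $X$ yields 8 only when $Z$ does.

None of these is profitable.

**Step 4: a second rule gives a splitting.** Let $\varphi\ne\tau$ be individually rational and pair-efficient, and satisfy the axiom. Apply Lemmas 3 and 4 with $D=C$. We obtain a profile at which every $i\in C$ ranks $x_i$ best in $M$, ranks $\omega_i$ next, and keeps $\omega_i$. Pair-efficiency gives $|C|\ge3$.

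**Lemma 7.** *At this profile, no $i\in C$ is permitted a report whose list, restricted to $M$, consists of the other endowments of $C$ in cyclic order starting from $x_i$.*

*Proof.* Such a permitted report cannot yield $x_i$. So it yields $\omega_j$ for some $j\in C$ whose predecessor $p$ is not $i$. Agent $p$ then keeps $\omega_p$. She prefers $\omega_j$ to $\omega_p$, while $i$'s report ranks $\omega_p$ above $\omega_j$. This violates pair-efficiency. ∎

By Lemma 7, every $k\in C$ is an inner agent with a list in $K_k$. Her best object in $M$ is inner, although she ranks all outer objects higher. So $M$ contains no outer object.

Since $|C|\ge3$, the cycle contains a passive agent $j$, and $x_j=j^+$. If an inner object were missing from $M$, she could list it first, by a misreport of the third kind, and continue as in Lemma 7. Hence $M=\{1,\dots,10\}$. It follows that $C$ consists of all ten inner agents, each with body $(k^+)$.

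Fix the reports of everyone but agents 6 and 10, and choose one preference for each list in $K_6$ and $K_{10}$. By Lemma 3, Step 2 applies at every pair $(t,u)$.

Agent 6 cannot obtain 7 by switching to any $t\in K_6$. After that switch there is no full trade, so agent 10 does not receive 1. She cannot obtain it by switching to any $u\in K_{10}$. Therefore $\varphi$ selects some $[\alpha(t,u),\beta(t,u)]$ at every pair.

Fix $u\in\{X,Y\}$ and a triple $c$. Feasibility gives $\alpha(E_c,u)=s$ for some $s\in\{2,3,4\}$. The link $L_{c,s}\to E_c$ forces $\alpha(L_{c,s},u)=s$. The link $A_{c_s}\to L_{c,s}$ then forces $\alpha(A_{c_s},u)=1$. So each of the sets

$$W_u=\{v\in V:\alpha(A_v,u)=1\},\qquad u\in\{X,Y\},$$

meets every triple.

Suppose $v\in W_X$. Since $(1,7)$ is excluded, $\beta(A_v,X)=8$. Agent 10's links force $\beta(A_v,Z)=8$ and then $\beta(A_v,Y)=7$. Excluding $(1,7)$ again gives $v\notin W_Y$.

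Coloring $W_X$ red and everything else blue is therefore a splitting. This completes the proof of Theorem 2. ∎

Every axiom in this reduction permits all shortenings of lists. By Theorem 5 of Coreno and Feng (2026), each characterizes TTC together with individual rationality and Pareto efficiency. The difficulty arises only on passing to pair-efficiency.

## 5 Discussions

### 5.1 On Alcalde and Barberà's characterization

Student-proposing deferred acceptance is the only stable and strategy-proof rule (Alcalde and Barberà, 1994). We now find the frontier of that theorem for symmetric axioms.

Let $N$ be a set of students and $A$ a finite set of schools. Each school has a positive capacity and a strict priority order over $N$. Students strictly rank $A\cup\{0\}$, where $0$ means remaining unassigned. The definitions of constraints, chains and closed sets carry over, with $0$ as every student's endowment. So do Lemmas 1 and 2.

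A matching is **stable** if all assignments are acceptable and no student prefers a school that has a vacancy or admits someone of lower priority. Let $\delta$ denote student-proposing deferred acceptance. We use four standard facts (see Roth and Sotomayor, 1990, and, for the last, McVitie and Wilson, 1971):

- $\delta(P)$ is stable, and every student weakly prefers it to every stable matching;
- the same students are assigned in all stable matchings;
- $\delta$ is strategy-proof;
- its outcome does not depend on the order of applications.

**Theorem 3.** *Let $|N|\ge|A|$, and let the incentive axiom $\mathcal C$ be invariant under permutations of students and of schools. Then $\delta$ is the only stable rule satisfying $\mathcal C$, for all priorities and capacities, if and only if every student can cut in every set containing $0$.*

*Proof.* Suppose all students can cut, and let $\varphi$ be stable and satisfy $\mathcal C$. Put $x=\delta_i(P)$. If $x=0$, then $\varphi_i(P)=0$. Otherwise take $P_i^*$ from Lemma 1. The matching $\delta(P)$ remains stable at $(P_i^*,P_{-i})$. So $\varphi$ assigns $i$ an acceptable school there, which she ranks weakly above $x$. Lemma 1 gives $\varphi_i(P)\,R_i\,x$, and student-optimality gives equality.

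Conversely, suppose cutting fails in $M=B\cup\{0\}$, where $B\subseteq A$. Choose distinct students $i_a$ for $a\in A$. By symmetry, for each $b\in B$, student $i_b$ has a closed set $K_b$ in which $b$ is best in $M$ and $0$ is never second.

Give every school one seat. Give $i_a$ the highest priority at $a$ if $a\notin B$, and the lowest if $a\in B$. Call a profile exceptional if

- each $i_a$ with $a\notin B$ ranks $a$ first, and any additional students rank $0$ first;
- each $i_b$ with $b\in B$ reports in $K_b$;
- the map $\sigma:B\to B$ sending $b$ to $i_b$'s second object in $M$ has exactly one cycle.

Exceptional profiles exist if the sets $K_b$ are chosen suitably. Indeed, arrange $B$ in a circle. By symmetry, we may take $K_b$ to contain a preference whose second object in $M$ is the successor of $b$.

At an exceptional profile, $\delta$ assigns each $i_a$ to $a$. Let $\varphi$ instead assign $i_b$ to $\sigma(b)$ for every $b$ on the cycle, and agree with $\delta$ in all other respects. This matching is stable. A moved student prefers only $b$, where she has the lowest priority, and schools outside $B$, which hold their highest-priority students.

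Fix a student and the others' reports. If she always receives her $\delta$-assignment, her constraints hold. Otherwise she is some $i_b$, and iterating $\sigma$ leads from every other school in $B$ to $b$. Every report in $K_b$ then produces a single cycle, through $b$, and gives her the second object in $M$.

At any other report she receives her best object in $M$. This is clear if that object is $0$. If it is a school $c$, let her enter deferred acceptance last. Either $c=b$ is vacant, or she displaces $i_c$, who moves to $\sigma(c)$, and so on. The process ends at the vacant school $b$ without returning to $c$.

By Lemma 2, $\varphi$ satisfies $\mathcal C$. ∎

### 5.2 On Fujinaka and Wakayama's characterization

Now let a rule depend on the endowment profile as well. It is **endowments-swapping-proof** if no two agents can both strictly gain by exchanging endowments before it is applied. TTC has this property (Fujinaka and Wakayama, 2018). Here condition (b) can be dropped, which strengthens Theorem 2 of Chen et al.

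**Proposition 2.** *Suppose a rule is individually rational and endowments-swapping-proof. Suppose that, at each endowment profile, it satisfies an incentive axiom for which (a) holds. Then it is TTC.*

*Proof.* Otherwise, choose the cycle in Lemma 3 to be earliest over all endowment profiles and, subject to that, shortest. By Lemma 4, we may assume that all its members keep their endowments.

Let a member $i$ exchange endowments with her predecessor $p$. The earlier cycles are unaffected, while $C$ splits into $\{p\}$ and $C\setminus\{p\}$. Both are shorter, so the rule executes them. Agents $i$ and $p$ receive $x_i$ and $x_p$, and both gain, a contradiction. ∎

## 6 Conclusions

For neutral incentive axioms that are list-based or contained in upper invariance, the Machiavellian frontier under pair-efficiency has an exact description. In each submarket everyone must be able to cut, and all but two agents must be flexible. Without neutrality, deciding on which side an axiom lies is coNP-hard. For symmetric axioms in school choice with at least as many students as schools, cutting alone marks the frontier.

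We have not determined the frontier for neutral axioms outside the two classes of Theorem 1, or for constraints that refer to the others' reports or to the truthful assignment. For endowments-swapping-proofness, Proposition 2 gives only a sufficient condition.
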